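# Small Redundancy Has a Quadratic Price: Approximation Limits for Continuous Data Summarization, Attacks, and Defenses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summarization objectives often subtract a redundancy penalty from a representativeness term. Lian et al. studied attacks and defenses for such objectives when the penalty is at most $\rho$ times the representativeness on every set, and gave the approximation ratio $(1-\rho)(1-1/e)$. We show that the unavoidable loss is quadratic in $\rho$, with leading coefficient $c=(e-1)^2/(2e)\approx0.543$. For $\rho\le0.48$, given separate access to the penalty, we attain $1-1/e-c\rho^2$ over down-closed convex sets. The same ratio holds for multi-target attack and mixed-attack defense when the objective is convex in the perturbation and perturbations preserve the bound $\rho$. As $\rho\to0$, improving this ratio by more than $O(\rho^{17/8})$ is NP-hard. This holds for facility location minus pairwise redundancy under a partition matroid, with the penalty weight part of the input. For general objectives given by value oracles, the remaining gap is $O(\rho^3)$, and a loss of $c\rho^2/2-O(\rho^3)$ is unavoidable even under a cardinality budget.

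## I. Introduction

A summarization module decides which data reach the later stages of a learning pipeline. Its objective can usually be optimized only approximately. The approximation ratio therefore limits what can be certified about the summary, about attacks on it, and about defenses against them.

Lian et al. [1] study these questions for an objective $f=r-h$, where $r$ is a facility-location term and $h$ is a redundancy penalty. Their structural condition is $h(S)\le\rho\,r(S)$ for every set $S$. They deduce that $f$ is $m$-weakly monotone with $m=1-\rho$, and give the ratio $m(1-1/e)$ for summarization, attack, and defense. For a single objective, the algorithms analyzed by Mualem and Feldman [2] give the larger ratio $1-1/e-(1-2/e)\rho$. Both bounds lose a term linear in $\rho$.

Passing to weak monotonicity discards useful information. A set can carry a large penalty only if it is also highly representative. When a fractional solution puts noticeable weight on such a set, the usual $1-1/e$ analysis has slack. In this paper we use that slack to pay for the penalty, and we construct instances showing that the remaining loss is necessary.

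**Contributions.** Throughout, let
$$\alpha(\rho)=1-\frac1e-c\rho^2,\qquad c=\frac{(e-1)^2}{2e}.$$

- For $\rho\le0.48$, we attain $\alpha(\rho)$ for summarization, attack, and defense under Assumption 1 (Theorem 1). This exceeds both earlier bounds for every positive $\rho$ in that range.
- For small $\rho$, we prove NP-hardness at $\alpha(\rho)+O(\rho^{17/8})$ for the explicit objective of [1] under a partition matroid (Theorem 2). Hence the coefficient $c$ is optimal unless P = NP. The penalty weight is part of the input, and the attack version uses a polytope of perturbations.
- We prove unconditional value-oracle bounds for partition matroids and cardinality budgets (Theorem 3). At $\rho=0.1$, they place the optimal ratio for partition matroids between $0.6266$ and $0.6280$, whereas [1] gives $0.5689$. The cardinality bound also answers a question from [2].

## II. Related Work

### A. Attack and Defense with Submodular Structure

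Adibi et al. [3] introduced convex-submodular min-max optimization and showed that $1-1/e$ is optimal for monotone objectives. Lian et al. [1] added multiple targets, mixed attack types, and weak monotonicity. Our attack algorithm keeps the outer projected-subgradient step of these works.

### B. Non-Monotone and Penalized Objectives

Mualem and Feldman [2] obtain $m(1-1/e)+(1-m)/e$ for $m$-monotone functions. Their cardinality hardness bound falls below $1-1/e$ only for $m$ below about $0.56$, and they ask whether this is an artifact. Chen and Kuhnle [4] give curvature-based guarantees, which for modular costs dominated by the utility also lose a linear term. For general non-negative objectives, Aggarwal and Du [5] attain $2\sqrt3-3$, and the optimal threshold, which lies below $1/2$, is characterized in [6].

### C. Techniques

Our algorithm follows the measured continuous greedy path [7] from a nonzero starting point. We analyze it through a linear comparison in the sense of Pedramfar and Aggarwal [8]. Subtracting a greedy linear function along a sorted order also appears in [5].

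Our lower bounds build on Feige's coverage reduction [9], the 2-to-1 Games Theorem [10], and Vondrák's symmetry gap [11]. The base instance is related to that of Oveis Gharan and Vondrák [12]. The new ingredient on both sides is the trade-off between the penalty and the second-order gain in coverage.

**Table I. Bounds in terms of $\rho$.**

| Ref. | Problems | Ratio attained | Limit below $1-1/e$ for small $\rho$ |
|---|---|---|---|
| [1] | Summarization, attack, defense | $1-1/e-(1-1/e)\rho$ | None |
| [2] | Summarization | $1-1/e-(1-2/e)\rho$ | None |
| This work | Summarization, attack, defense | $1-1/e-c\rho^2$ for $\rho\le0.48$ | $1-1/e-c\rho^2+o(\rho^2)$ for partition matroids |

## III. Preliminaries

### A. Basic Notation and Structural Properties

Let $\Omega=[n]$. Capital letters denote multilinear extensions, so $F(\mathbf x)=\mathbb E_{S\sim\mathbf x}f(S)$. Scalar functions act on vectors coordinatewise, $\circ$ is the coordinatewise product, and $\mathbf x\oplus\mathbf o=\mathbf x+(\mathbf 1-\mathbf x)\circ\mathbf o$.

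The multilinear extension $\Phi$ of a submodular function $\varphi$ satisfies
$$\Phi(\mathbf x\oplus\mathbf o)-\Phi(\mathbf x)\le\langle(\mathbf 1-\mathbf x)\circ\nabla\Phi(\mathbf x),\mathbf o\rangle,\tag{1}$$
$$\Phi(\mathbf x\oplus\mathbf o)\ge\int_0^1\mathbb E_{O\sim\mathbf o}\,\varphi(O\cup\{i:x_i>\tau\})\,d\tau.\tag{2}$$
Inequality (1) is concavity along non-negative directions. Inequality (2) is the bound by the Lovász extension [2, Lemma 2.1], applied to $\varphi(O\cup\cdot)$.

We also use randomized pipage rounding [11]. Without querying $\varphi$, it turns a point $\mathbf x$ of a matroid polytope into an independent set of expected value at least $\Phi(\mathbf x)$.

### B. Summarization Model

**Definition 1.** The class $\mathcal C_\rho$ consists of the pairs $(r,h)$ such that $r$ is non-negative, monotone and submodular, $h$ is supermodular, $h(\emptyset)=0$, and $0\le h(S)\le\rho\,r(S)$ for all $S\subseteq\Omega$. The objective is $f=r-h$.

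Such an $h$ is monotone, and $f(T)\ge(1-\rho)f(S)$ whenever $S\subseteq T$. The model of [1] is
$$r(S)=\sum_{\mu\in\Omega}\max_{\nu\in S}s_{\mu,\nu},\qquad h(S)=\frac\lambda n\sum_{\mu\in S}\sum_{\nu\in S\setminus\{\mu\}}s_{\mu,\nu},\tag{3}$$
with $s_{\mu,\nu}\in[0,1]$ and $\lambda\ge0$. It belongs to $\mathcal C_\rho$ when the ratio $\rho_\Omega$ defined in [1] is at most $\rho$.

### C. Attack and Defense Formulations

*Summarization* maximizes $F$ over a down-closed convex set $\mathcal X\subseteq[0,1]^n$. Write $F(\mathbf v,\mathbf x)$ for the objective under a perturbation $\mathbf v$. As in [1], the *attack* problem is
$$\min_{\mathbf v\in\mathcal P}A(\mathbf v),\qquad A(\mathbf v)=\max_{i\in[I]}\max_{\mathbf x\in\mathcal X_i}F_i(\mathbf v,\mathbf x).$$
The *defense* problem is $\max_{\mathbf x\in\mathcal X}\min_\omega G(\mathbf x,\omega)$. Here $\omega=(\mathbf w,\{\mathbf v^j\})$, the vector $\mathbf w$ lies in the simplex, $\mathbf v^j\in\mathcal P_j$, and
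$$G(\mathbf x,\omega)=\sum_{j=1}^Jw_jF(\mathbf v^j,\mathbf x)+\frac{\lambda_v}2\sum_{j=1}^J\|\mathbf v^j\|^2+\frac\gamma2\|\mathbf w-\mathbf 1/J\|^2 .$$

An $(\alpha,\epsilon)$-approximation has value at least $\alpha\,\mathrm{OPT}-\epsilon$ for summarization and defense. For the attack, it satisfies $\alpha A(\mathbf v)\le\mathrm{OPT}+\epsilon$. An algorithm *attains ratio* $\alpha$ if it finds such a solution for every $\epsilon>0$. Polynomial running time includes polynomial dependence on $1/\epsilon$.

## IV. Attack and Defense with Quadratic Loss

### A. A Linear Comparison

Fix $\rho\le0.48$, and put $y_1=(e-2)\rho$ and $\beta=(1-y_1)/e$. For $s,t\in[0,1]$, define
$$y(s)=\min\{1-(1-s)e^s,\ y_1\},\qquad x_t(s)=1-(1-y(s))e^{-ts}.$$
The path $x_t$ starts at $y$ and ends at
$$z(s)=x_1(s)=\min\{s,\ 1-(1-y_1)e^{-s}\}.$$
Since $0\le z(s)\le s$, the point $z(\mathbf p)$ is feasible whenever $\mathbf p$ is.

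Given $\mathbf p$, relabel the coordinates so that $p_1\ge\dots\ge p_n$. Let $\xi_j=h([j])-h([j-1])$ and $\mathbf x_t=x_t(\mathbf p)$, and set
$$\mathbf g(\mathbf p)=\int_0^1e^{t-1}(\mathbf 1-\mathbf x_t)\circ\big(\nabla F(\mathbf x_t)+\boldsymbol\xi\big)\,dt-\beta\boldsymbol\xi.\tag{4}$$

**Lemma 1** (Proof in Appendix A). *If $(r,h)\in\mathcal C_\rho$ and $\rho\le0.48$, then for all $\mathbf p,\mathbf o\in[0,1]^n$,*
$$\alpha(\rho)F(\mathbf o)\le F(z(\mathbf p))+\langle\mathbf g(\mathbf p),\mathbf o-\mathbf p\rangle.$$

The map $z$ depends only on $\rho$. This allows one solution to serve against every perturbation.

### B. Algorithms

**Assumption 1.**

1. Every admissible perturbation yields a pair in $\mathcal C_\rho$ with $r(\Omega)\le B$, where $B$ and $\rho\le0.48$ are known.
2. The objectives are convex and $M$-Lipschitz in $\mathbf v$. We can evaluate $h$, $F$, $\nabla_{\mathbf x}F$, and a subgradient in $\mathbf v$.
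3. The feasible sets are closed, convex and down-closed. The perturbation sets are compact and convex, contain $\mathbf 0$, and have diameter at most $D$. All these sets have projection oracles.

Both algorithms run for $K$ iterations with step size $\eta=1/(2B\sqrt K)$.

**Algorithm 1 (Defense).** Start from $\mathbf p_1=\mathbf 0$. For $k=1,\dots,K$:

1. Set $\mathbf z_k=z(\mathbf p_k)$, and find $\omega_k$ minimizing $G(\mathbf z_k,\cdot)$ to within $\epsilon/2$.
2. Let $\mathbf g_k$ be the vector (4) for $G(\cdot,\omega_k)$ at $\mathbf p_k$. Set $\mathbf p_{k+1}=\mathrm{proj}_{\mathcal X}(\mathbf p_k+\eta\mathbf g_k)$.

Return the $\mathbf z_k$ with the largest $G(\mathbf z_k,\omega_k)$. Summarization is the case $J=1$, $\mathcal P_1=\{\mathbf 0\}$.

**Algorithm 2 (Attack).** Start from $\mathbf v_1=\mathbf 0$ and $\mathbf p^i_1=\mathbf 0$. For $k=1,\dots,K$:

1. Set $\mathbf z^i_k=z(\mathbf p^i_k)$, and choose $i_k$ maximizing $F_i(\mathbf v_k,\mathbf z^i_k)$.
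2. For each $i$, let $\mathbf g^i_k$ be the vector (4) for $F_i(\mathbf v_k,\cdot)$ at $\mathbf p_k^i$. Set $\mathbf p^i_{k+1}=\mathrm{proj}_{\mathcal X_i}(\mathbf p^i_k+\eta\mathbf g^i_k)$.
3. Obtain $\mathbf v_{k+1}$ by projected subgradient descent on $F_{i_k}(\cdot,\mathbf z_k^{i_k})$ with step size $D/(M\sqrt K)$.

Return $\bar{\mathbf v}=\frac1K\sum_k\mathbf v_k$.

### C. Approximation Guarantee and Oracle Complexity

**Theorem 1** (Proof in Appendix A). *Under Assumption 1, Algorithm 1 with $K\ge(4nB/\epsilon)^2$ and Algorithm 2 with $K\ge((2nB+MD)/\epsilon)^2$ return $(\alpha(\rho),\epsilon)$-approximations.*

**Corollary 1** (Proof in Appendix A). *Under Assumption 1, such approximations can be computed with a number of oracle calls and arithmetic operations polynomial in $n,I,J,B,M,D,\lambda_v,\gamma$ and $1/\epsilon$. For model (3), convexity in $\mathbf v$ holds automatically, and the objective oracles run in polynomial time.*

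### D. Proof Sketch

Measured continuous greedy moves a coordinate of weight $s$ only to $1-e^{-s}$. We can therefore start that coordinate at about $s^2/2$ and remain feasible. Per unit of representativeness, this head start earns about $s^2/(2e)$. The penalty charged to that coordinate is at most about $(1-1/e)\rho s$. The largest possible deficit is
$$\max_s\Big[(1-1/e)\rho s-\frac{s^2}{2e}\Big]=c\rho^2.\tag{5}$$
The cap $y_1$ keeps large coordinates close to the measured path, which the penalty estimate requires.

## V. Limits of Improvement

### A. Hardness for the Explicit Summarization Model

**Theorem 2** (Proof in Appendix B). *There are constants $C,\rho_0>0$ such that the following holds for every fixed $\rho\in(0,\rho_0]$. Consider objectives (3) in $\mathcal C_\rho$, with symmetric similarities and $\lambda$ part of the input, over partition matroid polytopes. Unless P = NP, no deterministic polynomial-time algorithm attains ratio $\alpha(\rho)+C\rho^{17/8}$ for any of the following:*

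1. *summarization;*
2. *defense, even with $J=1$;*
3. *attack, even with $I=1$, when $\mathcal P$ is a simplex of similarity perturbations given by its vertices.*

### B. Value-Oracle Bounds

**Theorem 3** (Proof in Appendix C). *Consider randomized summarization algorithms for $\mathcal C_\rho$ that make subexponentially many value queries to $r$ and $h$.*

*(a) Under a partition matroid, for $0<\rho\le1/e$ and every $\theta\in(0,1/2]$, their ratio is at most*
$$U(\rho,\theta)=1-\rho\theta-(1-\theta)e^{\theta-1}(1-\rho\theta e^\theta).$$
*In particular, as $\rho\to0$, it is at most $\alpha(\rho)+O(\rho^3)$.*

*(b) Under a cardinality constraint, as $\rho\to0$, their ratio is at most $1-1/e-\frac c2\rho^2+O(\rho^3)$.*

**Remark 1.** For any $m<1$, objectives in $\mathcal C_\rho$ with $\rho\le1-m$ are $m$-monotone. Part (b) therefore gives a cardinality bound strictly below $1-1/e$ for every $m<1$. This answers the question in [2, Sec. 4].

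### C. Proof Sketch

Each client can be covered by one *hub* or by any of many *fillers*. The optimum uses hubs for a $\theta$ fraction of the clients and fillers for the rest. Each hub conflicts, with penalty $\rho$, with a *rival* of value $\rho\theta$. The optimum avoids all conflicts and keeps almost all rivals, so its value is about $1+\rho\theta$.

An algorithm that cannot coordinate these choices covers about $1-1/e+\theta^2/(2e)$ of the clients. It gains nothing from a rival, whose expected penalty equals its value. The resulting loss is the expression in (5) with $s=\theta$. Theorem 2 hides the coordination in a 2-to-1 game, and Theorem 3 hides it by symmetry.

## VI. Numerical Comparison

Table II evaluates the proved bounds, rounded to four decimals.

**Table II. Attainable ratios and the value-oracle limit for partition matroids.**

| $\rho$ | [1] | [2] | Theorem 1 | Theorem 3(a) | $\theta$ used |
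|---|---|---|---|---|---|
| 0.05 | 0.6005 | 0.6189 | 0.6308 | 0.6309 | 0.075 |
| 0.10 | 0.5689 | 0.6057 | 0.6267 | 0.6279 | 0.13 |
| 0.20 | 0.5057 | 0.5793 | 0.6104 | 0.6180 | 0.22 |
| 0.30 | 0.4425 | 0.5528 | 0.5832 | 0.6045 | 0.28 |

## VII. Conclusion

Under the redundancy condition of [1] and the access model above, the best polynomial-time ratio over down-closed constraints is $1-1/e-(c+o(1))\rho^2$ as $\rho\to0$, unless P = NP. The exact ratio at a fixed positive $\rho$ remains open. For cardinality budgets in the oracle model, we locate the quadratic coefficient only within $[c/2,c]$. Our NP-hardness proof takes $\lambda$ proportional to $n$, so it does not cover bounded $\lambda$. Its attack version does not cover norm-ball perturbation sets.

## Appendix

Notation introduced in each subsection is local to that subsection.

### A. Proofs for Sec. IV

#### 1) A scalar inequality

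Let
$$W(s)=z(s)-\beta s=\min\{(1-\beta)s,\ 1-(1-y_1)(e^{-s}+s/e)\}.$$
Both branches are nondecreasing on $[0,1]$. Hence $W$ is nondecreasing, with $W(0)=0$ and $W(1)=1-2\beta$.

Put $a=(e-1)\rho$, so that $a^2/2=ec\rho^2$, and let $u(s)=\min\{z(s),a^2/2\}$. We claim that
$$e\rho W(s)\le y(s)+u(s)\qquad\text{for all }s\in[0,1].\tag{6}$$

Since $(e-1)^2-4(e-2)=(e-3)^2\ge0$, we have $\rho y_1\le a^2/4$. Also $a<0.825$. Therefore
$$e\rho(1-\beta)=a+\rho y_1\le a+a^2/4\le1.$$
As $W\le(1-\beta)z$, this gives $e\rho W\le z$. It remains to show that $e\rho W\le y+a^2/2$.

If $y(s)=y_1$, then
$$e\rho W(s)\le e\rho(1-2\beta)=y_1+2\rho y_1\le y_1+a^2/2.$$
Otherwise $y(s)=1-(1-s)e^s$, and
$$e\rho W(s)\le\Big(a+\frac{a^2}4\Big)s\le\frac{a^2}2+\frac{s^2}{2-s}\le\frac{a^2}2+y(s).$$
The middle inequality is $\big((2-s)a/2-s\big)^2\ge0$. The last follows from $e^s\le(2+s)/(2-s)$. This proves (6).

#### 2) Proof of Lemma 1

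*Integration along the path.* Let $\Phi$ be the multilinear extension of a submodular function, and let $\mathbf g_\Phi=\int_0^1e^{t-1}(\mathbf 1-\mathbf x_t)\circ\nabla\Phi(\mathbf x_t)\,dt$. Since $\dot{\mathbf x}_t=(\mathbf 1-\mathbf x_t)\circ\mathbf p$, inequality (1) gives
$$\frac d{dt}\Phi(\mathbf x_t)+\Phi(\mathbf x_t)\ge\Phi(\mathbf x_t\oplus\mathbf o)-\langle(\mathbf 1-\mathbf x_t)\circ\nabla\Phi(\mathbf x_t),\mathbf o-\mathbf p\rangle.$$
Multiply by $e^{t-1}$ and integrate. With $\mathbf z=z(\mathbf p)$, we get
$$\Phi(\mathbf z)\ge\frac{\Phi(y(\mathbf p))}e+\int_0^1e^{t-1}\Phi(\mathbf x_t\oplus\mathbf o)\,dt-\langle\mathbf g_\Phi,\mathbf o-\mathbf p\rangle.\tag{7}$$

*The representativeness term.* Set $p_{n+1}=0$. For a function $\phi$ with $\phi(0)=0$, define
$$\Lambda(\phi)=\sum_{j=1}^n\big(\phi(p_j)-\phi(p_{j+1})\big)\,r([j]).$$
Because $r$ is non-negative and monotone, summation by parts writes $\Lambda(\phi)$ as a non-negative combination of the values $\phi(p_j)$. Thus $\Lambda$ is linear and monotone in $\phi$.

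The functions $y$ and $u$ are nondecreasing, so the level sets of $y(\mathbf p)$ and $u(\mathbf p)$ are prefixes. By (2), $R(y(\mathbf p))\ge\Lambda(y)$. Since $x_t(s)$ is concave in $t$, we have $x_t\ge tz\ge tu$. Monotonicity of $r$ and (2) now give
$$R(\mathbf x_t\oplus\mathbf o)\ge R\big(tu(\mathbf p)\oplus\mathbf o\big)\ge t\Lambda(u)+(1-ta^2/2)R(\mathbf o).$$
Insert these bounds in (7), and use $\int_0^1te^{t-1}dt=1/e$. Then
$$R(\mathbf z)\ge\alpha(\rho)R(\mathbf o)+\frac{\Lambda(y+u)}e-\langle\mathbf g_R,\mathbf o-\mathbf p\rangle.\tag{8}$$

*The penalty.* Supermodularity gives $h(S)\le\sum_{j\in S}\xi_j$. Hence $Q(\mathbf x)=\langle\boldsymbol\xi,\mathbf x\rangle-H(\mathbf x)$ is the multilinear extension of a non-negative submodular function. By (2),
$$Q(\mathbf x_t\oplus\mathbf o)\ge(1-\|\mathbf x_t\|_\infty)Q(\mathbf o)\ge(1-y_1)e^{-t}Q(\mathbf o).$$
So (7) gives $Q(\mathbf z)\ge\beta Q(\mathbf o)-\langle\mathbf g_Q,\mathbf o-\mathbf p\rangle$, which rearranges to
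$$H(\mathbf z)\le\beta H(\mathbf o)+\langle\boldsymbol\xi,W(\mathbf p)\rangle+\langle\mathbf g_Q-\beta\boldsymbol\xi,\mathbf o-\mathbf p\rangle.\tag{9}$$

*Combining the bounds.* Since $W$ is nondecreasing, $h\le\rho r$, and (6) holds,
$$\langle\boldsymbol\xi,W(\mathbf p)\rangle=\sum_j\big(W(p_j)-W(p_{j+1})\big)h([j])\le\rho\Lambda(W)\le\frac{\Lambda(y+u)}e.$$
Subtract (9) from (8). The lemma follows because $\mathbf g=\mathbf g_R+\mathbf g_Q-\beta\boldsymbol\xi$ and $\beta\le1/e\le\alpha(\rho)$. ∎

#### 3) Proof of Theorem 1

Write $\alpha=\alpha(\rho)$. The numbers $\partial_iR$, $\partial_iH$ and $\xi_i$ lie in $[0,B]$, so $\|\mathbf g\|_2\le2B\sqrt n$. Feasible sets have diameter at most $\sqrt n$. The regret bound for online projected gradient ascent [13] therefore gives, for every feasible $\mathbf o$,
$$\frac1K\sum_k\langle\mathbf g_k,\mathbf o-\mathbf p_k\rangle\le\frac{2nB}{\sqrt K}.$$

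*Defense.* The class $\mathcal C_\rho$ is closed under non-negative combinations and under adding a non-negative constant to $r$. Such a constant does not change $\mathbf g$. Thus Lemma 1 applies to each $G(\cdot,\omega_k)$. For an optimal $\mathbf x^*$,
$$\frac1K\sum_kG(\mathbf z_k,\omega_k)\ge\frac\alpha K\sum_kG(\mathbf x^*,\omega_k)-\frac\epsilon2\ge\alpha\,\mathrm{OPT}-\frac\epsilon2.$$
The worst-case value of the returned point is at least $\max_kG(\mathbf z_k,\omega_k)-\epsilon/2$, which proves the claim.

*Attack.* Let $\mathbf v^*$ be optimal. For every $i$ and $\mathbf o\in\mathcal X_i$,
$$\begin{aligned}\alpha F_i(\bar{\mathbf v},\mathbf o)&\le\frac\alpha K\sum_kF_i(\mathbf v_k,\mathbf o)\le\frac1K\sum_kF_{i_k}(\mathbf v_k,\mathbf z_k^{i_k})+\frac{2nB}{\sqrt K}\\&\le\frac1K\sum_kF_{i_k}(\mathbf v^*,\mathbf z_k^{i_k})+\frac{2nB+MD}{\sqrt K}\le\mathrm{OPT}+\epsilon.\end{aligned}$$
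The first step is convexity. The second uses Lemma 1 and the choice of $i_k$. The third is the regret bound for $\mathbf v$, and the last uses feasibility of $\mathbf z_k^{i_k}$. ∎

#### 4) Proof of Corollary 1

Each coordinate of the integrand in (4) is $O(nB)$-Lipschitz in $t$. A Riemann sum of polynomial size therefore computes $\mathbf g$ to within $\epsilon/n$ per coordinate. This changes the bounds above by $O(\epsilon)$, so it suffices to rescale $\epsilon$.

To find $\omega_k$, restrict $\mathbf w$ to multiples of $1/N$. This costs at most $J(B+\gamma)/N$. For each $j$ and each value of $w_j$, the minimization over $\mathbf v^j$ is convex and can be solved by projected subgradient descent. Since $G$ is a sum over $j$, dynamic programming then finds the best weights with total one.

In model (3), $r$ is convex and $h$ is linear in the similarities. If row $\mu$ is sorted in decreasing order as $\nu_1,\nu_2,\dots$, it contributes $\sum_js_{\mu,\nu_j}x_{\nu_j}\prod_{i<j}(1-x_{\nu_i})$ to $R$. This formula gives all the required oracles. ∎

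### B. Proof of Theorem 2

A *2-to-1 game* is an explicitly given distribution over constraints $(u,v,\pi)$. Here $u\in U$, $v\in V$, the sets $U,V$ are disjoint, and $\pi:[2L]\to[L]$ is two-to-one. A labeling $\sigma$ satisfies the constraint if $\pi(\sigma(u))=\sigma(v)$. The *value* of the game is the largest probability of satisfaction.

The 2-to-1 Games Theorem [10] states that for every $\delta>0$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

Let $\theta=1/\lceil1/((e-1)\rho)\rceil$. Choose rationals $\rho'\in[\rho-2\rho^3,\rho-\rho^3]$ and $\eta\in[\theta^{1/8},2\theta^{1/8}]$. For small $\rho$, we have $\theta\le\eta^2<1$ and $0<\rho'\le1/e$. We then choose $k$ sufficiently large and finally $\delta$ sufficiently small. All these parameters are constants.

#### 1) A weighted instance

There are three kinds of items.

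- A *filler* is a pair $(u,d)$ with $d\in[2L]$. At most one filler may be chosen for each $u$.
- A *hub* is a pair $(v,x)$ with $x\in[1/\theta]^L$. At most a $\theta$ fraction of the hubs of each $v$ may be chosen.
- A *rival* is a pair $(u,X)$ with $X\in\{0,1\}^{2L}$. Rivals are unconstrained. A random $X$ has independent Bernoulli$(\eta)$ coordinates.

A *main client* is an outcome of the following experiment, and its weight is its probability. Draw $v$ from its marginal, and draw $k$ independent constraints $(u_i,v,\pi_i)$ conditioned on $v$. Draw $x\in[1/\theta]^L$ and $j\in[k]^L$ uniformly. The client is adjacent to the hub $(v,x)$. It is also adjacent to each filler $(u_i,d)$ for which $\ell=\pi_i(d)$ satisfies $x_\ell\ne1$ and $j_\ell=i$.

Each rival $(u,X)$ has one *private client*, of weight $\rho'\theta\Pr[u,X]$, adjacent only to it.

To define the penalties, draw a constraint $(u,v,\pi)$ and a vector $X$. Then draw the coordinates of $x$ independently. If $\pi^{-1}(\ell)=\{d,d'\}$, set $x_\ell=1$ with probability $\theta X_dX_{d'}/\eta^2$, and otherwise choose $x_\ell$ uniformly among the other values. The penalty $w(a,b)$ between $a=(v,x)$ and $b=(u,X)$ is $\rho'$ times the probability of drawing this pair.

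Given only the constraint, $x$ is uniform. Therefore
$$\sum_bw(a,b)=\rho'\cdot(\text{total weight of the clients adjacent to }a).\tag{10}$$

The value of a selection is its covered weight minus its penalties. We allow fractional hubs and rivals, and evaluate such selections multilinearly. The instance has polynomial size.

#### 2) Completeness

Suppose that $\sigma$ has value at least $1-\delta$. Choose the fillers $(u,\sigma(u))$, the hubs with $x_{\sigma(v)}=1$, and the rivals with $X_{\sigma(u)}=0$.

A main client is covered whenever its constraint with index $i=j_{\sigma(v)}$ is satisfied. The private clients contribute $\rho'\theta(1-\eta)$. On a satisfied constraint, $x_{\sigma(v)}=1$ forces $X_{\sigma(u)}=1$, so no penalty arises. The value is therefore at least
$$1+\rho'\theta(1-\eta)-2\delta.\tag{11}$$

#### 3) Soundness

Suppose that the game has value at most $\delta$. Fillers carry no penalty, so we may assume that one filler $(u,\sigma(u))$ is chosen for every $u$. Let $\varphi_v(x)\in[0,1]$ be the chosen fraction of hub $(v,x)$. Then $\mathbb E_x\varphi_v\le\theta$. Write $\bar\varphi=\mathbb E_{v,x}\varphi_v(x)$.

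*Main clients.* Put $\ell_i=\pi_i(\sigma(u_i))$. Labeling each $v$ by the most likely value of $\ell_1$ shows that $\Pr[\ell_1=\ell_2]\le\delta$. Hence the $\ell_i$ are all distinct with probability at least $1-k^2\delta$.

When they are distinct, the probability over $j$ that no chosen filler is adjacent equals $(1-1/k)^N$, where $N=|\{i:x_{\ell_i}\neq1\}|$. Since $N$ is binomial with parameters $k$ and $1-\theta$, this quantity converges to $e^{\theta-1}$ in $L^1$ as $k\to\infty$. The covered weight of main clients is thus at most
$$1-(1-\bar\varphi)e^{\theta-1}+k^2\delta+o_k(1).\tag{12}$$

*Rivals.* In the penalty experiment, let $G_u(X)=\mathbb E[\varphi_v(x)\mid u,X]$ and $\bar G_u=\mathbb E_XG_u\le\theta$. Fully choosing the rival $(u,X)$ changes the value by $\rho'\Pr[u,X](\theta-G_u(X))$. Hence the private clients and penalties together contribute at most
$$\rho'(\theta-\bar\varphi)+\rho'\|G_u-\bar G_u\|_2,\tag{13}$$
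where the norm is taken over $(u,X)$. We now bound this norm.

Let $\chi_\ell=\mathbf 1[x_\ell=1]$. Given $\chi$, the vector $x$ is independent of $X$ and of the constraint. We may therefore replace $\varphi_v$ by its conditional expectation given $\chi$. Expand it as
$$\varphi_v=\sum_{T\subseteq[L]}\hat\varphi_v(T)\prod_{\ell\in T}\omega_\ell,\qquad\omega_\ell=\frac{\chi_\ell-\theta}{\sqrt{\theta(1-\theta)}}.$$
Parseval's identity gives $\sum_T\hat\varphi_v(T)^2\le\theta$. For a fixed constraint with $\pi^{-1}(\ell)=\{d,d'\}$, we have $\mathbb E[\omega_\ell\mid X]=\tau Y_{\pi,\ell}$, where
$$Y_{\pi,\ell}=\frac{X_dX_{d'}-\eta^2}{\sqrt{\eta^2(1-\eta^2)}},\qquad\tau^2=\frac{\theta(1-\eta^2)}{\eta^2(1-\theta)}\le\frac\theta{\eta^2}\le\theta^{3/4}.$$
For fixed $\pi$, the variables $Y_{\pi,\ell}$ are independent, with mean zero and variance one. We obtain
$$G_u-\bar G_u=\mathbb E_{(v,\pi)\mid u}\sum_{T\ne\emptyset}\hat\varphi_v(T)\,\tau^{|T|}\prod_{\ell\in T}Y_{\pi,\ell}.$$

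Let $\mathcal L_v=\{\ell:|\hat\varphi_v(\{\ell\})|\ge\theta^{3/2}\}$, so $|\mathcal L_v|\le\theta^{-2}$. We split the sum into three parts. For the first two, Jensen's inequality lets us fix the constraint.

*(i) Terms with $|T|\ge2$.* Their norm is at most $\tau^2\sqrt\theta\le\theta^{5/4}$.

*(ii) Singletons outside $\mathcal L_v$.* Let $Z=\sum_{\ell\notin\mathcal L_v}\hat\varphi_v(\{\ell\})\omega_\ell$ and $\zeta=\mathbb EZ^2$. Since $\mathbb E\omega_\ell^4\le1/\theta$, we have $\mathbb EZ^4\le3\zeta^2+\theta^2\zeta$. If $\zeta\ge\theta^2$, Hölder's inequality gives
$$\zeta=\mathbb E[\varphi_vZ]\le\|\varphi_v\|_{4/3}\|Z\|_4\le\theta^{3/4}\sqrt{2\zeta}.$$
Thus $\zeta\le2\theta^{3/2}$ in all cases. This part has norm at most $\sqrt2\,\tau\theta^{3/4}\le\sqrt2\,\theta^{9/8}$.

*(iii) Singletons in $\mathcal L_v$.* Expand the squared norm using two independent constraints $(u,v,\pi)$ and $(u,v',\pi')$ at the same $u$. The corresponding inner product is at most one. It vanishes unless $\pi^{-1}(\mathcal L_v)$ meets $\pi'^{-1}(\mathcal L_{v'})$. Let $p$ be the probability that they meet.

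Label each $v$ by a uniform element of $\mathcal L_v$. Label each $u$ by drawing a constraint $(u,v',\pi')$ and then a uniform element of $\pi'^{-1}(\mathcal L_{v'})$. Use an arbitrary label when a list is empty. This labeling has expected value at least $p\theta^4/2$. So the squared norm of this part is at most $p\le2\delta\theta^{-4}$.

Now add (12) and (13). Since $\rho'\le e^{\theta-1}$, the bound is largest at $\bar\varphi=\theta$. For large $k$ and then small $\delta$, every feasible selection has value at most
$$1-(1-\theta)e^{\theta-1}+3\rho\theta^{9/8}.\tag{14}$$
As $\theta=(e-1)\rho+O(\rho^2)$, the ratio of (14) to (11) is
$$1-\frac1e+\frac{\theta^2}{2e}-\Big(1-\frac1e\Big)\rho\theta+O(\rho^{17/8})=\alpha(\rho)+O(\rho^{17/8}).$$

#### 4) Realization by one similarity matrix

Every client is adjacent to at most $\Delta=1+2kL$ items. Let $N_0$ be the number of items. Fix a positive rational $\kappa\le\rho^3/(2\Delta)$, and let $M=\lceil N_0/(\kappa\rho^3)\rceil$.

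The ground set $\Omega$ contains the fillers, $M$ copies of each hub and rival, and $M^2$ copies of each client. Client copy $(t,t')\in[M]^2$ is adjacent to copy $t$ of its hub or rival, and to its fillers. Put $\lambda=\kappa n$, and define symmetric similarities as follows:

- Diagonal entries equal one.
- A copy of a client of weight $w$ has similarity $2\kappa w$ with each adjacent item.
- A copy of hub $a$ and a copy of rival $b$ have similarity $w(a,b)$.
- All other entries are zero.

The partition matroid allows one filler per $u$, a $\theta$ fraction of the hub copies of each $v$, all rival copies, and one client copy in total.

*The bound $h\le\rho r$.* Let $S\subseteq\Omega$ be arbitrary. Each unordered pair in $S$ contributes $2\kappa$ times its similarity to $h(S)$. The pairs containing a given client copy contribute at most $2\kappa\Delta\le\rho^3$ times that copy's term in $r(S)$.

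By (10), the hub–rival pairs containing a given hub copy contribute at most $\rho'$ times the terms of its adjacent client copies. These sets of client copies are disjoint for different hub copies. Therefore $h(S)\le(\rho^3+\rho')r(S)\le\rho\,r(S)$.

*Preservation of values.* A feasible $S$ defines a fractional selection, of value $\mathrm{val}(S)$, through the fractions of copies it contains. If $S$ contains no client, then $f(S)\ge2\kappa M^2\,\mathrm{val}(S)$. For every feasible $S$, the rows of the items and of the chosen client contribute at most $MN_0+1$. Hence
$$f(S)\le2\kappa M^2\,\mathrm{val}(S)+MN_0+1\le2\kappa M^2\big(\mathrm{val}(S)+\rho^3\big).$$

By pipage rounding, the fractional and integral optima coincide. Divide the matrix by $2\kappa M^2\ge1$. We now have a reduction from SAT whose optimum is at least $c_1$ for satisfiable formulas and at most $c_0$ otherwise. Here $c_0,c_1$ are constants with $c_0/c_1\le\alpha(\rho)+O(\rho^{17/8})$. Since $F$ can be evaluated exactly, part 1 follows. Part 2 is the case $J=1$, $\mathcal P_1=\{\mathbf 0\}$.

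#### 5) The attack problem

We use the following theorem [14]. Suppose that, for some constant $K$, a polynomial-time algorithm maps any $K$ formulas to a vector in $\{0,1\}^K$ different from their satisfiability pattern. Then P = NP.

Suppose that an attack algorithm attains a ratio $\alpha'>c_0/c_1$. Choose constants $K$ and $\epsilon$ with $\alpha'c_1(1-1/K)>c_0+\epsilon$.

Given $K$ formulas, build their matrices as above, all with the same $\kappa$. For $\mathbf t$ in the probability simplex, let $s(\mathbf t)$ be block diagonal, with the $i$-th matrix multiplied by $t_i$. Keep $\lambda/n=\kappa$, and use the direct sum of the matroids. Take $s(\mathbf 1/K)$ as the clean matrix and $\mathcal P=\{s(\mathbf t)-s(\mathbf 1/K)\}$. Every perturbed objective lies in $\mathcal C_\rho$, and the attack objective equals $\sum_it_i\mathrm{OPT}_i$.

Let $\bar{\mathbf t}$ describe the returned perturbation, and let $i$ index its smallest coordinate. Suppose that formula $i$ were the only unsatisfiable one. Then the optimum would be at most $c_0$, while $\bar{\mathbf t}$ would have value at least $c_1(1-1/K)$. This contradicts the guarantee. We have thus excluded one satisfiability pattern in polynomial time, so P = NP. ∎

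### C. Proof of Theorem 3

#### 1) Symmetry gaps within $\mathcal C_\rho$

Let a permutation group act on a finite set $E$, and let $\bar{\mathbf x}$ denote the average of $\mathbf x$ over the group. We use the following result of Vondrák [11, Lemmas 3.1 and 3.2].

For every invariant, non-negative, monotone submodular $\varphi$ and every $\epsilon>0$, there are $\delta>0$ and a non-negative, monotone, DR-submodular function $\hat\Phi$ on $[0,1]^E$ with two properties. First, $|\hat\Phi-\Phi|\le\epsilon$. Second, $\hat\Phi(\mathbf x)=\hat\Phi(\bar{\mathbf x})$ whenever $\|\mathbf x-\bar{\mathbf x}\|^2\le\delta$.

**Lemma 2.** *Let $\rho>0$, and let $(r,h)\in\mathcal C_\rho$ be invariant. Give the elements positive integer sizes $n_i$ that are constant on orbits. Partition $E$ into invariant blocks $E_j$, and impose constraints $\sum_{i\in E_j}n_ix_i\le b_j$ with integer $b_j$. Suppose that some feasible set has value $A>0$, and that every invariant feasible point has value at most $\bar A$.*

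*Then attaining a ratio above $\bar A/A$ for $\mathcal C_\rho$, under partition matroids with the same number of blocks, requires exponentially many value queries.*

*Proof.* Apply Vondrák's result to $r$ and to the monotone submodular function $h^*(S)=h(E)-h(E\setminus S)$. Define
$$\tilde H(\mathbf x)=\hat H^*(\mathbf 1)-\hat H^*(\mathbf 1-\mathbf x),\qquad\tilde R=\hat R+\epsilon+2\epsilon/\rho.$$
Then $\tilde H(\mathbf 0)=0$, the gradient of $\tilde H$ is non-negative and nondecreasing, and $|\tilde H-H|\le2\epsilon$. It follows that $0\le\tilde H\le\rho R+2\epsilon\le\rho\tilde R$.

Replace element $i$ by $Nn_i$ copies. Within each orbit, assign the copies to the elements by a uniformly random balanced partition. Let $\mathbf x(S)$ record the fractions of copies in $S$. The pair $\big(\tilde R(\mathbf x(S)),\tilde H(\mathbf x(S))\big)$ belongs to $\mathcal C_\rho$. Allow at most $Nb_j$ copies from block $j$. Neither this constraint nor $\bar{\mathbf x}(S)$ depends on the random partition.

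For each fixed $S$, Hoeffding's inequality gives $\|\mathbf x(S)-\bar{\mathbf x}(S)\|^2\le\delta$ with probability $1-e^{-\Omega(N)}$. Round a fractional output by pipage rounding, and count the resulting set as one more query.

Fix the algorithm's random bits, and consider its run on the oracles evaluated at $\bar{\mathbf x}(S)$. This run is independent of the partition. If it makes $e^{o(N)}$ queries, a union bound shows that it agrees with the true run with probability $1-o(1)$. The expected output value is then at most $\bar A+O(\epsilon/\rho)+o(1)$, while the optimum is at least $A-O(\epsilon/\rho)$. Taking $\epsilon$ small proves the lemma. ∎

#### 2) Proof of part (a)

By continuity, assume that $\theta=j/k$ is rational. For each $i\in[k]$, take elements $a_i,b_i$ and sets $A_i,B_i$ of $N_1$ elements each. The group permutes the indices $i$ jointly, and permutes the elements inside each $A_i$ and $B_i$.

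Define $V$ by $V/(1+V)=\rho\theta e^\theta$, and let $w=\rho(1+V)$, so that $Ve^{-\theta}=w\theta$. Set
$$r(S)=\frac1k\sum_i\Big(\mathbf 1[S\text{ meets }A_i\cup\{a_i\}]+V\,\mathbf 1[S\text{ meets }B_i\cup\{b_i\}]\Big),$$
$$h(S)=\frac wk\sum_i\mathbf 1[a_i,b_i\in S].$$
This pair belongs to $\mathcal C_\rho$. All sizes equal one. The four blocks $\{a_i\}_i$, $\{b_i\}_i$, $\bigcup_iA_i$ and $\bigcup_iB_i$ have capacities $j$, $k$, $k-j$ and $j$.

For $j$ indices, choose $a_i$ and one element of $B_i$. For the other indices, choose $b_i$ and one element of $A_i$. This set is feasible and has value $1+V$.

Consider an invariant feasible point with coordinate $z\le\theta$ on the $a_i$ and $z'$ on the $b_i$. Up to an error vanishing as $N_1\to\infty$, its value is at most
$$1-(1-z)e^{\theta-1}+V(1-e^{-\theta})+z'w(\theta-z).$$
By convexity, $e^{1-\theta}+\theta e^\theta\le e\le1/\rho$ on $[0,1/2]$. This gives $w\le e^{\theta-1}$, so the displayed expression is largest at $z=\theta$. Dividing by $1+V$ gives $U(\rho,\theta)$, and Lemma 2 applies.

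Finally, $(1-\theta)e^{\theta}=1-\theta^2/2+O(\theta^3)$. Hence $U(\rho,(e-1)\rho)=\alpha(\rho)+O(\rho^3)$. ∎

#### 3) Proof of part (b)

Let $k=\lceil2/((e-1)\rho)\rceil$ and $\theta=1/k$. Use the elements $a_i$, $b_i$ and the sets $A_i$ from part (a). Set
$$r(S)=\frac1k\Big(\sum_i\mathbf 1[S\text{ meets }A_i\cup\{a_i\}]+\mathbf 1[S\text{ contains some }a_i]+\rho\theta\sum_i\mathbf 1[b_i\in S]\Big),$$
$$h(S)=\frac\rho k\sum_i\mathbf 1[a_i,b_i\in S].$$
Again $(r,h)\in\mathcal C_\rho$. Give size $2N_2$ to each $a_i$, size $N_2$ to each element of the $A_i$, and size one to each $b_i$. Use a single block with budget $(k+1)N_2+k$.

Choose $a_1$, together with $b_i$ and one element of $A_i$ for every $i\ne1$. This set is feasible and has value $1+\theta+\rho\theta(1-\theta)$.

As $N_1,N_2\to\infty$, the value of every invariant feasible point is at most $o(1)$ plus the maximum, over $0\le z\le(1+\theta)/2$, of
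$$\Psi(z)=1-(1-z)e^{2z-1-\theta}+\theta\big(1-(1-z)^k\big)+\rho(\theta-z)_+.$$

First let $z\ge3\theta$. The function $(1-z)e^{2z}$ is concave for $z\ge0$. Checking the two endpoints shows that it is at least $1+3\theta-O(\theta^3)$ on this range. For small $\theta$, therefore,
$$\Psi(z)\le1-1/e+(1-2/e)\theta+O(\theta^2)\le(1-1/e)(1+\theta).$$

Next let $z=\theta u$ with $0\le u\le3$. Taylor expansion gives
$$\Psi=1-\frac1e+\theta\Big[1-e^{-u}-\frac{u-1}e\Big]+\theta^2\Big[\frac{u-1/2}e+\frac{u^2e^{-u}}2\Big]+\rho\theta(1-u)_++O(\theta^3).$$
The first bracket is at most $1-1/e-e^{-3}(u-1)^2/2$. The second equals $1/e+O(|u-1|)$. Since $\rho=O(\theta)$, maximizing over $u$ gives
$$\Psi\le(1-1/e)(1+\theta)+\theta^2/e+O(\theta^3).$$

By Lemma 2, the attainable ratio under a cardinality constraint is at most
$$1-\frac1e+\frac{\theta^2}e-\Big(1-\frac1e\Big)\rho\theta+O(\rho^3)=1-\frac1e-\frac c2\rho^2+O(\rho^3).\qquad∎$$
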